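# Simplifying the Lower Bound for Real Diagonal Linear RNNs

Claude

*Autonomous unpublished manuscript*

## Abstract

Diagonal linear RNNs (DLRs) with complex eigenvalues can shift a sequence using small weights. Gupta, Mehta and Berant showed that this fails for eigenvalues in $[0,1]$: if $N$ states produce the length-$N$ kernel $(0,\ldots,0,1)$, some weight has magnitude at least $2^{2N-O(\log N)}$. Their proof inverts a Vandermonde matrix and quotes an asymptotic formula for the largest Vandermonde determinant. We replace both steps with one substitution, $\lambda\mapsto(2\lambda-1)^2$, which halves the length of the shift. A short induction then gives the explicit bound $4^{N-1}/N^2$, using only the binomial expansion and the triangle inequality. The same proof covers any number of states and any length of shift.

## 1 Introduction

The convolutional kernel of a diagonal linear RNN is a weighted sum of geometric sequences, whose ratios are the eigenvalues of the recurrence. Gupta, Mehta and Berant [GMB22] found that complex DLRs learn long shifts, while DLR-$\mathbb R$, whose eigenvalues are real and lie between $0$ and $1$, fails on short ones. They explained this with an exponential lower bound on the weights [GMB22, Claim 1]. That bound is the main mathematical result of their paper and is our subject here.

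Their proof has four steps. It shows that the eigenvalues must be distinct, solves for the weights with the inverse Vandermonde formula, and expresses the geometric mean of their magnitudes through a determinant. Finally, it quotes the asymptotics of the maximum of that determinant over $[0,1]^N$. The growth rate $4^N$ comes from this quoted result.

Later works study the same phenomenon in other ways. Orvieto et al. [ODG+24] relate the benefit of complex eigenvalues to the conditioning of Vandermonde matrices. Ran-Milo et al. [RLC+24, Theorem 2] use forward differences to obtain lower bounds that allow negative eigenvalues and approximation error. For the kernel considered here, their bound is at most $2^{N/2}$.

The simplest earlier route to $4^N$ that we know is classical: test the weights against a Chebyshev polynomial, as in an inequality of Erdős and Turán on interpolation nodes [ET40]. This argument is also short, and it gives the best constant (§A.1). It requires constructing a family of polynomials, computing their leading coefficients, and bounding them through a trigonometric identity.

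Here we instead reduce the problem to a smaller instance of itself. Centering and squaring the eigenvalues turns a shift by $S$ into a shift by $\lfloor S/2\rfloor$, amplified by $2^S$, without enlarging any weight. Repeating the step accumulates a factor of roughly $2^{S+S/2+S/4+\cdots}=4^S$.

The substitution itself is old. It is the doubling rule for Chebyshev polynomials, and it yields the capacity $1/4$ of $[0,1]$ through Fekete's formula for polynomial preimages [Ran95, §5.2]. Squaring the nodes while halving the index is also familiar from Leja sequences [Chk15]. Our contribution is to apply it directly to the DLR, which gives the full bound without determinants, interpolation, special polynomials or trigonometry.

## 2 Method

We first recall the model and the statement to be proved, and then give the proof, which uses none of the cited results.

### 2.1 Diagonal Linear RNN

A DLR with eigenvalues $\Lambda=(\lambda_1,\ldots,\lambda_N)$ and weights $w=(w_1,\ldots,w_N)$ starts from $x_{i,-1}=0$ and maps an input sequence $u$ to an output sequence $y$ by

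$$x_{i,k}=\lambda_i x_{i,k-1}+u_k,\qquad y_k=\sum_{i=1}^N w_i x_{i,k}. \tag{1}$$

Equivalently, $y_k=\sum_{j=0}^k K_j u_{k-j}$, where the kernel is

$$K_k=\sum_{i=1}^N w_i\lambda_i^k\qquad(k\ge0), \tag{2}$$

with the convention $0^0=1$. To shift its input by $S$ positions, a DLR must have $K_0=\cdots=K_{S-1}=0$ and $K_S=1$.

**The statement of [GMB22].** Let $\Lambda\in[0,1]^N$ and $w\in\mathbb R^N$. Let $P_{ik}=\lambda_i^k$ for $1\le i\le N$ and $0\le k<N$, so that $wP=(K_0,\ldots,K_{N-1})$. The assertion is

$$wP=(0,\ldots,0,1)\quad\Longrightarrow\quad \|w\|_\infty\ge 2^{2N-O(\log N)}. \tag{3}$$

### 2.2 Real DLRs need exponentially large weights to shift

For the induction, we let the length of the shift vary independently of the number of states.

**Claim 1.** *Let $K$ be the kernel of a DLR with $\Lambda\in[0,1]^N$ and $w\in\mathbb R^N$, and let $S\ge0$ be an integer. If $K_k=0$ for all $0\le k<S$, then*

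$$4^S\,|K_S|\le (S+1)\,\|w\|_1 .$$

*Proof.* We use strong induction on $S$, for all such DLRs at once. The case $S=0$ is the triangle inequality. For $S\ge1$, write $S=2m+r$ with $r\in\{0,1\}$, so that $m<S$. Define a second DLR by

$$\lambda_i'=(2\lambda_i-1)^2,\qquad w_i'=w_i\,(2\lambda_i-1)^r .$$

Since $|2\lambda_i-1|\le1$, we have $\lambda_i'\in[0,1]$ and $\|w'\|_1\le\|w\|_1$. By the binomial expansion, its kernel is

$$K'_k=\sum_i w_i(2\lambda_i-1)^{2k+r}=2^{2k+r}K_{2k+r}+\big(\text{a linear combination of the }K_j\text{ with }j<2k+r\big).$$

Hence $K'_k=0$ for $k<m$, and $K'_m=2^SK_S$. The induction hypothesis for $m$ gives

$$4^S|K_S|=2^r\,4^m|K'_m|\le 2^r(m+1)\,\|w'\|_1\le(S+1)\,\|w\|_1,$$

because $2^r(m+1)$ equals $m+1$ when $r=0$ and $S+1$ when $r=1$. $\square$

**Recovering Equation 3.** Take $S=N-1$ and $K_S=1$ in Claim 1. For every $N\ge1$,

$$\|w\|_\infty\ \ge\ \frac{\|w\|_1}{N}\ \ge\ \frac{4^{N-1}}{N^2}\ =\ 2^{\,2N-2\log_2N-2}.$$

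This completes the proof of the bound of [GMB22]. Nothing in the rest of the paper is needed for it.

## 3 Discussion

**An example.** The DLR with $\Lambda=(0,\tfrac12,1)$ and $w=(2,-4,2)$ has a kernel beginning $(0,0,1)$. One step of the proof gives eigenvalues $(1,0,1)$, the same weights, and a kernel beginning $(0,4)$. A second step gives weights $(2,4,2)$ and a kernel beginning with $8$. No cancellation remains, and $8$ is exactly $\|w\|_1$.

**Additional states.** The argument of [GMB22] needs a square Vandermonde matrix, whereas Claim 1 gives $\|w\|_1\ge4^S/(S+1)$ for a shift by $S$ with any number of states. Their DLR-$\mathbb R$ experiment uses $N=4096$ and shifts of up to $S=224$. A single kernel realizing the longest of these shifts exactly would need

$$\|w\|_\infty\ge \frac{4^{224}}{225\cdot4096}>2^{428}.$$

**Comparison with the Chebyshev argument.** For $S\ge1$, the best possible factor in place of $S+1$ in Claim 1 is $2$ (§A.1). Thus the base $4$ is optimal, and our proof gives up only a factor linear in $S$, which the $O(\log N)$ term in Equation 3 absorbs. In exchange, the only estimate it needs on the eigenvalues is $|2\lambda-1|\le1$.

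The induction loses a factor of $2$ only when $r=1$. It therefore also proves Claim 1 with $2^{b(S)}$ in place of $S+1$, where $b(S)$ is the number of ones in the binary expansion of $S$. This is sharp when $S$ is a power of two.

**General linear RNNs.** Gupta, Mehta and Berant also observe that every diagonalizable linear RNN is equivalent to a DLR [GMB22, Proposition 1]. For completeness, §A.2 gives a short form of the standard argument, for which we claim no novelty.

## 4 Conclusion

We gave a self-contained proof of the $2^{2N-O(\log N)}$ lower bound for DLR-$\mathbb R$, with explicit constants and no restriction on the state size. Moving the eigenvalues from $[0,1]$ to $[-1,1]$ multiplies the first nonzero kernel entry by $2^S$. Squaring returns them to $[0,1]$ with half the shift, and induction does the rest.

## A Supplemental Material

### A.1 On the optimal constant

The following is the classical Chebyshev argument (cf. [ET40]) in the notation of Equation 2. We include it to justify the comparison in §3.

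**Claim 2.** *Under the hypotheses of Claim 1 with $S\ge1$, we have $4^S|K_S|\le2\|w\|_1$. Equality holds for some DLR with $S+1$ states and $K_S=1$.*

*Proof.* Define $T_0(z)=1$, $T_1(z)=z$ and $T_{k+1}(z)=2zT_k(z)-T_{k-1}(z)$. By induction, $T_S$ has degree $S$ and leading coefficient $2^{S-1}$. A second induction, using

$$\cos((k+1)\theta)=2\cos\theta\cos(k\theta)-\cos((k-1)\theta),$$

gives $T_S(\cos\theta)=\cos(S\theta)$. Every point of $[-1,1]$ is a cosine, so $p(\lambda)=T_S(2\lambda-1)$ satisfies $|p|\le1$ on $[0,1]$. Its leading coefficient is $4^S/2$. Expanding $p$ and using $K_0=\cdots=K_{S-1}=0$, we obtain

$$\tfrac12\,4^SK_S=\sum_i w_i\,p(\lambda_i), \tag{4}$$

which proves the inequality.

For equality, index the states by $0\le i\le S$ and set

$$\lambda_i=\frac{1+\cos(\pi i/S)}2,\qquad w_i=\prod_{j\ne i}\frac1{\lambda_i-\lambda_j}.$$

For $0\le k\le S$, Lagrange interpolation gives $\lambda^k=\sum_i w_i\lambda_i^k\prod_{j\ne i}(\lambda-\lambda_j)$. Comparing coefficients of $\lambda^S$ shows that $K_k=0$ for $k<S$ and $K_S=1$. The $\lambda_i$ are strictly decreasing, so $w_i$ has sign $(-1)^i=p(\lambda_i)$. The right side of Equation 4 therefore equals $\|w\|_1$. $\square$

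### A.2 A diagonalizable linear RNN is a DLR

Let $A\in\mathbb C^{N\times N}$, $B\in\mathbb C^{N\times1}$ and $C\in\mathbb C^{1\times N}$. Consider the linear RNN $h_k=Ah_{k-1}+Bu_k$, $y_k=Ch_k$, with $h_{-1}=0$.

**Proposition 1** ([GMB22]). *If $A=V\,\mathrm{diag}(\Lambda)\,V^{-1}$, then for some $w\in\mathbb C^N$ the DLR with parameters $\Lambda,w$ has the same output as this RNN on every input.*

*Proof.* Expanding $B$ in the columns of $V$, write $B=\sum_i v_i$ with $Av_i=\lambda_iv_i$, where some $v_i$ may be zero. Multiply the state recurrence in Equation 1 by $v_i$ and sum over $i$. This shows that $\sum_i x_{i,k}v_i$ obeys the same recurrence and initial condition as $h_k$, so the two are equal. Taking $w_i=Cv_i$ gives $Ch_k=\sum_i w_ix_{i,k}$. $\square$
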